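# Wave Artifacts of Momentum Methods in Tomographic Image Reconstruction, and a Fast Proximal Gradient Method That Avoids Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Helou, Zibetti and Herman observed that accelerated proximal gradient methods put low-contrast waves into tomographic images, and left open what causes the waves and how to avoid them. Both questions are answered here for least squares reconstruction from the continuous Radon transform. No tuning of a momentum method removes the waves. In every complete-data geometry, the iterates of FISTA, OISTA, FPGM, the heavy ball and conjugate gradients either overshoot without bound at an edge or develop arbitrarily many waves along it, with heights that do not decay. An averaged method is then introduced that uses one gradient and one proximal step per iteration and converges at the rate $O(1/k^2)$ on every composite convex problem. In the standard model on the disk, each of its iterates obeys a maximum principle, has no false bright spot in the background, and does not increase the variation of radial objects. In every complete-data geometry its edge profiles are asymptotically free of waves.

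**Mathematics Subject Classification** 65K05, 65R32, 44A12, 90C25, 92C55

## 1 Introduction

This paper concerns the images that first-order methods produce before they have converged, when they are applied to

$$\min\quad \Psi(x):=f(x)+\phi(x).\tag{1}$$

Here $x$ ranges over a Hilbert space, $f$ is convex with Lipschitz gradient, and $\phi$ is proper, convex and lower semicontinuous. The proximal gradient step is

$$P_L(y):=\arg\min_x\Big\{\phi(x)+\tfrac L2\big\|x-y+\tfrac1L\nabla f(y)\big\|^2\Big\}.$$

A small objective value does not prevent an image from showing structures that are absent from the object. Helou, Zibetti and Herman [1] reconstructed a head phantom with their Fast Proximal Gradient Method (FPGM) and found slow radial waves of low contrast. They report that other accelerated methods share the defect, and point to a similar pattern for conjugate gradients in [2]. They leave two problems open: to find the cause, and to keep the waves out of the early iterates.

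We solve both for continuous least squares tomography.

- **The cause.** The residual polynomials of momentum methods have only real zeros, however the coefficients are chosen. This property alone forces waves along every edge (Theorem 2).
- **The remedy.** An explicit average of accelerated iterates keeps the $O(1/k^2)$ rate for (1) (Theorem 1). On the disk it has exact non-oscillation properties at every iteration (Theorem 3). In other geometries it removes the waves up to an error that tends to zero (Theorem 4).

The remedy depends on the geometry of the Radon transform. For general operators, acceleration and a maximum principle are incompatible (Proposition 1).

Theorem 1 allows any $\phi$. The results on artifacts assume $\phi=0$ and complete, exact data. They do not cover the pixel discretization or the total variation and nonnegativity terms used in the experiment of [1].

The rest of this section fixes the model and the class of methods. Section 2 reviews earlier work, Section 3 gives the algorithm, and Section 4 proves its convergence. Section 5 analyzes the artifacts and Section 6 concludes.

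### 1.1 Tomographic Least Squares

Let $\Omega\subset\mathbb R^2$ be bounded and open. Images are functions in $L^2(\Omega)$, extended by zero. We write $\mathcal R[x](\theta,t)$ for the integral of $x$ over the line $\xi_1\cos\theta+\xi_2\sin\theta=t$. Let $w$ be a smooth function on the set of lines that meet $\Omega$, with $\inf w>0$ and $\sup w\,\mathcal R[1_\Omega]<\infty$. For an object $x^\dagger\in L^\infty(\Omega)$ we take $\phi=0$ and

$$f(x)=\frac12\int_0^\pi\!\!\int w\,\big(\mathcal R[x]-\mathcal R[x^\dagger]\big)^2\,dt\,d\theta=\frac12\big\langle A(x-x^\dagger),x-x^\dagger\big\rangle,\tag{2}$$

where $A=\mathcal R^*w\mathcal R$. The weight accounts for parallel beams, fan beams and smooth statistical weights. As in [1], the starting image $x_0$ is constant.

The operator $A$ is bounded, positive and injective. Its kernel is $w/|\xi-\xi'|$, with $w$ evaluated on the line through $\xi$ and $\xi'$. Hence it maps bounded functions to bounded functions that are continuous in $\Omega$.

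The *disk model* is the case where $\Omega$ is the unit disk and $w=(2\pi)^{-1}(1-t^2)^{-1/2}$. This is the inverse chord length weighting of SIRT. It is also unweighted least squares in fan-beam coordinates with sources on the unit circle. Let $\mathcal V_n$ be the space of polynomials of degree at most $n$ that are orthogonal on the disk to all polynomials of degree less than $n$. The classical singular value decomposition [3, Theorem 10] gives

$$A=\tfrac1{n+1}I\quad\text{on }\mathcal V_n,\qquad n=0,1,2,\dots\tag{3}$$

### 1.2 Momentum Methods

By a *momentum method* we mean an iteration of one of two forms. The first is

$$x_k=y_k-\tfrac1{L_k}\nabla f(y_k),\qquad y_{k+1}=x_k+\beta_k(x_k-x_{k-1})+\gamma_k(x_k-y_k),\tag{4}$$

with $y_1=x_0$, $\beta_k,\gamma_k\ge0$ and $0<L_1\le L_2\le\cdots$. It includes FISTA, OISTA and FPGM as described in [1], with backtracking and with restarts of the momentum. The second is

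$$x_{k+1}=x_k-\tfrac1{L_{k+1}}\nabla f(x_k)+\beta_k(x_k-x_{k-1}),\tag{5}$$

with $\beta_0=0$, $\beta_k\ge0$ and arbitrary $L_k>0$. It includes gradient descent with any positive steps, the heavy ball, Chebyshev iteration and conjugate gradients.

The coefficients may depend on the data in any way. For (2), the error $e_k=x_k-x^\dagger$ equals $r_k(A)e_0$, where the *residual polynomial* $r_k$ satisfies $r_k(0)=1$.

## 2 Literature Review

The $O(1/k^2)$ rate is due to Nesterov [4] and, for (1), to Beck and Teboulle [5]. The momentum sequence used below, and the summed estimate in the proof of Theorem 1, come from Chambolle and Dossal [6] and Su, Boyd and Candès [7]. Work since [1] has produced optimal methods for composite problems [8, 9]. These results bound objective values or distances, and do not control the shape of an image.

Oscillation of accelerated methods in time is well understood [7, 10]. Residual polynomials are a standard tool of regularization theory [11], and reality of their zeros is classical for (5). Kindermann [12] expressed those of (4), for constant $L_k$ and $\gamma_k=0$, through orthogonal polynomials. Edge overshoot in iterative tomography has long been observed [13]. We know of no earlier proof that spatial waves are unavoidable for a whole class of adaptive methods.

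Removing a Gibbs phenomenon by averaging goes back to Fejér. Cesàro means have been used in direct Radon inversion [14], and ringing is mentioned in [3] as a concern when choosing spectral filters. Those filters are not generated by gradient steps. Averages of iterates that approximate Tikhonov solutions were studied by Neu and Rosasco [15] and, with acceleration, by Wu, Braverman and Yang [16]. Our average is also related to Tikhonov regularization, but we need exact sign information after finitely many steps.

Three classical ideas enter our proofs: products of power series with nonnegative coefficients [17], Pólya-type criteria based on truncated powers [18, 19], and the lifting of orthogonal polynomials from a ball to a sphere [20].

## 3 The New Method

We call the method the Cesàro Fast Proximal Gradient Method (CFPGM).

> **Algorithm 1** CFPGM
>
> 1. **input** a Lipschitz constant $L>0$ of $\nabla f$, $\;x_0\in\operatorname{dom}\phi$
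> 2. **set** $y_1=x_0$ and $u_0^{(i)}=x_0$ for $i=0,\dots,9$
> 3. **for** $k=1,2,\dots$
> 4. $\quad$ **set** $x_k=P_L(y_k)$
> 5. $\quad$ **set** $y_{k+1}=x_k+\frac{k-1}{k+3}(x_k-x_{k-1})$
> 6. $\quad$ **set** $u_k^{(0)}=x_k+\frac{k-1}{3}(x_k-x_{k-1})$
> 7. $\quad$ **for** $i=1,\dots,9$ **set** $u_k^{(i)}=\dfrac{k\,u_{k-1}^{(i)}+(i+1)\,u_k^{(i-1)}}{k+i+1}$
> 8. $\quad$ **output** $\bar x_k=u_k^{(9)}$

Steps 4 and 5 are a standard form of FISTA. Steps 6 and 7 store nine more images and need no projection or backprojection. The number of iterations need not be known in advance. By induction, Step 7 is equivalent to

$$\binom{k+i+1}{i+1}u_k^{(i)}=\sum_{j=0}^k\binom{j+i}{i}u_j^{(i-1)}.\tag{6}$$

## 4 Convergence Analysis

The following lemma is the reason for the choice of weights.

**Lemma 1.** *For problem (2), $\bar x_k-x^\dagger=\bar r_k(A/L)e_0$, where $\bar r_k$ is a polynomial of degree at most $k$ with*

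$$\bar r_k(0)=1,\qquad \bar r_k(1)=\frac{90}{(k+9)(k+10)}.$$

*Moreover, $Q_k(\lambda):=(\lambda\bar r_k(\lambda))'$ satisfies*

$$(-1)^jQ_k^{(j)}(\lambda)\ge0\qquad(0\le\lambda\le1,\ \ j=0,\dots,5).\tag{7}$$

*Proof.* Put $\mu=1-\lambda$ and

$$D(z)=1-2\mu z+\mu z^2=(1-z)^2+\lambda z(2-z).$$

Let $X_k$ and $V_k$ be the residual polynomials of $x_k$ and $u_k^{(0)}$, in the variable $A/L$. Then $X_0=V_0=1$, $X_1=\mu$ and, for $k\ge1$,

$$(k+3)X_{k+1}=\mu\big((2k+2)X_k-(k-1)X_{k-1}\big).$$

In terms of $b_k=k(k+1)(k+2)X_k/3$, this recurrence and Step 6 read

$$k(b_{k+1}-2\mu b_k+\mu b_{k-1})=2\mu(b_k-b_{k-1}),\qquad k(k+1)V_k=b_k-b_{k-1}.$$

For $b(z)=\sum_{k\ge0}b_{k+1}z^k$, the first identity says $(Db)'=-D'b$. Hence $b=2\mu/D^2$. The second says that $\sum_k(k+1)V_kz^k$ has derivative $(1-z)b=-D'/D^2$, so this series is $1/D$. By (6),

$$\sum_{k\ge0}\binom{k+10}{10}\bar r_k(\lambda)z^k=\frac1{(1-z)^9D(z)}.\tag{8}$$

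Setting $\lambda=0$ and $\lambda=1$ gives the stated values.

Next we show that $E(z)=(2-z)/((1-z)D(z))$ has nonnegative coefficients. We have

$$\lambda zE(z)=\frac1{1-z}-\frac{1-z}{D(z)}.$$

Write $\mu=\cos^2\alpha$ with $0<\alpha<\pi/2$. The coefficient of $z^n$ in $(1-z)/D$ is $\cos^{n-1}\!\alpha\,\cos((n+1)\alpha)$, because both sequences begin with $1,\,2\mu-1$ and satisfy $c_{n+1}=2\mu c_n-\mu c_{n-1}$. These numbers are at most $1$. This proves the claim for $0<\lambda<1$, and the endpoints follow by continuity.

Finally, $\partial_\lambda(\lambda/D)=(1-z)^2/D^2$. Differentiating $j$ more times, we obtain from (8)

$$\sum_{k\ge0}\binom{k+10}{10}(-1)^jQ_k^{(j)}(\lambda)z^k=\frac{(j+1)!\,z^j(2-z)^j}{(1-z)^7D^{j+2}}=\frac{(j+1)!\,z^j\,E(z)^{j+2}}{(2-z)^2(1-z)^{5-j}}.$$

For $j\le5$ this is a product of series with nonnegative coefficients. ∎

Since $\bar r_k(\lambda)=\lambda^{-1}\int_0^\lambda Q_k$, the function $\bar r_k$ is nonincreasing and $\lambda\bar r_k$ is nondecreasing on $[0,1]$. In particular,

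$$\bar r_k(1)\le\bar r_k(\lambda)\le\min\{1,\ 90/(k^2\lambda)\}.\tag{9}$$

We now return to the general problem (1).

**Theorem 1.** *Let $x^*$ minimize $\Psi$. Then Algorithm 1 satisfies*

$$\Psi(\bar x_k)-\Psi(x^*)\le\frac{90}{(k+9)(k+10)}\Big(\Psi(x_0)-\Psi(x^*)+\tfrac32L\|x_0-x^*\|^2\Big).$$

*Proof.* Put $t_k=(k+2)/3$, $v_k=u_k^{(0)}$ and $d_k=\Psi(x_k)-\Psi(x^*)$. Then

$$y_k=(1-1/t_k)x_{k-1}+v_{k-1}/t_k,\qquad x_k=(1-1/t_k)x_{k-1}+v_k/t_k.$$

The proximal gradient inequality [5, Lemma 2.3] states that, for every $x$,

$$\Psi(x_k)+\tfrac L2\|x_k-x\|^2\le\Psi(x)+\tfrac L2\|y_k-x\|^2.$$

Taking $x=(1-1/t_k)x_{k-1}+x^*/t_k$ and using convexity gives

$$t_k^2d_k+\tfrac L2\|v_k-x^*\|^2\le t_k(t_k-1)d_{k-1}+\tfrac L2\|v_{k-1}-x^*\|^2.$$

Summing, with $t_1=1$,

$$\frac{(k+2)^2}9d_k+\sum_{j=1}^{k-1}\frac{j+4}9d_j\le\frac L2\|x_0-x^*\|^2.\tag{10}$$

For $k\ge1$, equation (6) and Step 6 give

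$$\binom{k+2}2u_k^{(1)}=x_0+\sum_{j=1}^{k-1}\frac{j+2}3x_j+\frac{(k+1)(k+2)}3x_k.$$

So $u_k^{(1)}$ is a convex combination of $x_0,\dots,x_k$. By Jensen's inequality and (10), for every $k\ge0$,

$$\binom{k+2}2\big(\Psi(u_k^{(1)})-\Psi(x^*)\big)\le C_0:=d_0+\tfrac32L\|x_0-x^*\|^2.$$

Applying Jensen's inequality to (6) for $i=2,\dots,9$ yields $\binom{k+10}{10}\big(\Psi(\bar x_k)-\Psi(x^*)\big)\le\binom{k+8}8C_0$, which is the claim. ∎

## 5 Artifact Analysis

We first make precise what a wave along an edge is. We then treat momentum methods and CFPGM in turn.

We say that $x^\dagger$ *has an edge* along a smooth arc $\Gamma\subset\Omega$ if, near $\Gamma$, it is continuous up to $\Gamma$ from each side and the two limits differ. By the Fourier slice theorem, $A$ acts on $C_c^\infty(\Omega)$ as the pseudodifferential operator with symbol

$$\mathfrak a(\xi,\zeta)=\frac{2\pi}{|\zeta|}\,w(\text{line through }\xi\text{ normal to }\zeta).$$

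The problem $\mathfrak a(\xi,\nabla S)=1$, $S|_\Gamma=0$, is noncharacteristic by homogeneity, so it has a smooth solution near any point of $\Gamma$. For constant $w$, the function $S$ is a multiple of the signed distance to $\Gamma$.

Complete $s=S(\xi)$ to local coordinates $(s,\tau)\in[-\delta,\delta]^2$ with $\delta$ small. Fix a smooth probability density $\chi_0$ with compact support in $(-\delta,\delta)$. The *profile* of an image is its average along the edge,

$$[x](s)=\int x(s,\tau)\chi_0(\tau)\,d\tau.$$

The profile $[x^\dagger]$ is continuous except for a jump $J\ne0$ at $s=0$. A continuous function $g$ *has $N$ waves of height $c$* if there are points $s_0<s_1<\dots<s_{2N}$ with

$$g(s_{2j-1})>\max\{g(s_{2j-2}),g(s_{2j})\}+c,\qquad j=1,\dots,N.$$

Waves in a profile are stripes parallel to the edge.

Fix $\chi\in C_c^\infty(-\delta,\delta)$ with $0\le\chi\le1$ and $\chi=1$ near $0$. Let $\mathcal Fx(\omega)=\int\chi(s)[x](s)e^{-i\omega s}ds$. For a polynomial $r$, put

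$$\Delta_\omega r(\lambda)=\frac{r(\lambda)-r(1/|\omega|)}{\lambda-1/|\omega|}.$$

**Lemma 2.** *There is a constant $C$ such that, for all real polynomials $r$, all $e\in L^2(\Omega)$ and all $|\omega|\ge1$,*

$$\big|\mathcal F(r(A)e)(\omega)-r(1/|\omega|)\,\mathcal Fe(\omega)\big|\le C\omega^{-2}\,\|\Delta_\omega r(A)e\|.$$

*Proof.* We have $\mathcal Fx(\omega)=\langle x,q_\omega\rangle$, where $q_\omega=\tilde\chi e^{i\omega S}$ for a fixed $\tilde\chi\in C_c^\infty(\Omega)$. Only lines meeting $\operatorname{supp}\tilde\chi$ enter $Aq_\omega$, so in computing it we may take $w$ smooth on all lines.

We use the standard formula for the action on oscillating functions [21, §18]. If $\nabla S\neq0$ on $\operatorname{supp}\tilde\chi$, a classical operator of order $-1$ with principal symbol $\mathfrak a$ sends $q_\omega$ to $\mathfrak a(\xi,\omega\nabla S)q_\omega+O(\omega^{-2})$, uniformly on bounded sets. Therefore

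$$\|(A-|\omega|^{-1})q_\omega\|\le C\omega^{-2}.\tag{11}$$

The difference to be estimated equals $\langle\Delta_\omega r(A)e,(A-|\omega|^{-1})q_\omega\rangle$. ∎

### 5.1 Momentum Methods Produce Waves

**Lemma 3.** *All zeros of the residual polynomials of a momentum method are real and positive.*

*Proof.* We show by induction that

$$\frac{r_{k-1}(\lambda)}{r_k(\lambda)}=\int\frac{d\nu_k(a)}{1-a\lambda}$$

for a finitely supported probability measure $\nu_k$ on $(0,\infty)$, supported in $[1/L_k,\infty)$ in case (4). This suffices, since a zero of $r_k$ is then a zero of $r_{k-1}$ or a pole of the right side.

For $k=1$ take the point mass at $1/L_1$. For the induction step put $z=1/\lambda$ and $G(z)=z\,r_{k+1}/r_k$. In cases (4) and (5), respectively,

$$G(z)=\Big(z-\frac1{L_{k+1}}\Big)\Big(1-\int\frac{a\,d(\beta_k\nu_k+\gamma_k\delta_{1/L_k})(a)}{z-a}\Big),$$

$$G(z)=z-\frac1{L_{k+1}}-\beta_k\int\frac{az\,d\nu_k(a)}{z-a}.$$

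Both have the form $z-c-\sum_ic_i/(z-a_i)$ with $c_i\ge0$. In the first case this uses $a_i\ge1/L_k\ge1/L_{k+1}$. Such a function preserves the upper and lower half-planes and has positive derivative on the real line away from its poles. Its zeros are thus real and simple, and $1/G(z)=\int d\nu_{k+1}(a)/(z-a)$ for a positive measure $\nu_{k+1}$. This measure has mass one because $G(z)\sim z$.

Finally, $G<0$ for $z<1/L_{k+1}$ in the first case and for $z\le0$ in the second. This gives the required support. ∎

By Lemma 3, $\sigma_k:=-r_k'(0)>0$ for $k\ge1$. The rescaled polynomial $h_k(\lambda):=r_k(\lambda/\sigma_k)$ belongs to the Laguerre–Pólya class

$$\mathcal H=\Big\{e^{-\gamma\lambda}\prod_{j\ge1}(1-a_j\lambda):\ \gamma\ge0,\ a_1\ge a_2\ge\dots\ge0,\ \gamma+\sum_ja_j=1\Big\}.$$

This class is compact for locally uniform convergence in $\mathbb C$. To see this, write its members as $e^{-\lambda}\prod_j(1-a_j\lambda)e^{a_j\lambda}$, note that $a_j\le1/j$, and take diagonal subsequences.

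Let $H$ be the Heaviside function. The next lemma describes all possible limiting edge profiles.

**Lemma 4.** *Let $u\in L^\infty(\mathbb R)$ and $h\in\mathcal H$. Suppose that the distribution $\nu=(H-u)'$ satisfies*

$$\hat\nu(\omega)=h(1/|\omega|)\quad\text{on }\mathbb R\setminus\{0\}.\tag{12}$$

*Then the line cannot be divided into finitely many intervals on each of which $u$ is almost everywhere monotone.*

*Proof.* Suppose it can. Then $\nu$ is a finite signed measure, and it is even by (12). There is a finite set $Z$ such that $\nu$ has one sign on each component of $\mathbb R\setminus Z$. By evenness it has one sign outside a compact set. So the moments $M_n=\int s^{2n}d\nu$ exist in $[-\infty,\infty]$.

They do not all vanish. Otherwise $\nu$ would annihilate every polynomial. Choosing a polynomial $P$ with zero set $Z$ and $P\nu\ge0$ would show that $\nu$ is supported on $Z$, and interpolation would give $\nu=0$. This contradicts $h(0)=1$.

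Let $n$ be the least index with $M_n\ne0$. We claim that

$$\lim_{\omega\to0}\omega^{-2n}\hat\nu(\omega)=(-1)^nM_n/(2n)!.\tag{13}$$

For $n=0$ this is continuity. For $n\ge1$, put

$$\psi(t)=(-1)^nt^{-2n}\Big(\cos t-\sum_{j<n}\frac{(-1)^jt^{2j}}{(2j)!}\Big).$$

Then $0\le\psi\le\psi(0)=1/(2n)!$ and $\omega^{-2n}\hat\nu(\omega)=(-1)^n\int s^{2n}\psi(\omega s)\,d\nu$. Dominated convergence gives (13) if $M_n$ is finite. Fatou's lemma on the tails gives it otherwise.

By (12) and (13), $|h(\lambda)|\ge c\lambda^{-2n}$ for some $c>0$ and all large $\lambda$. Thus $h$ has finitely many zeros, so it is $e^{-\gamma\lambda}$ times a polynomial. The lower bound forces $\gamma=0$. But $|h|\le|\nu|(\mathbb R)$ on $(0,\infty)$, so $h$ is constant. This contradicts $h'(0)=-1$. ∎

**Theorem 2.** *For every $N\in\mathbb N$ and $B\ge1$ there is $c=c(N,B)>0$ with the following property. Consider any problem (2) whose object has an edge, and any momentum method whose iterates are bounded in $L^2(\Omega)$ and satisfy $f(x_k)\to0$. Then $\sigma_k\to\infty$, and for every sufficiently large $k$ at least one of the following holds:*

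1. *$\|[x_k]-[x^\dagger]\|_\infty>B|J|$;*
2. *$[x_k]$ has $N$ waves of height $c|J|$ in the interval $|s|\le1/(c\sigma_k)$.*

The constant $c$ does not depend on the method, the geometry or the object.

*Proof.* Let $\Pi_\varepsilon$ be the spectral projection of $A$ onto $[0,\varepsilon]$.

*Step 1: $\sigma_k\to\infty$.* Suppose that $\sigma_k\le1/(2\varepsilon)$ along a subsequence. By Lemma 3, $r_k(\lambda)\ge1-\sigma_k\lambda\ge\frac12$ on $[0,\varepsilon]$ along it. Since $f(x_k)\to0$ and $A$ is injective, $\Pi_\varepsilon e_0=0$. For large $|\omega|$, (11) then gives

$$\mathcal Fe_0(\omega)=\big\langle(A-|\omega|^{-1})^{-1}e_0,\ (A-|\omega|^{-1})q_\omega\big\rangle=O(\omega^{-2}),$$

where the inverse is taken on the range of $I-\Pi_\varepsilon$. So $\chi[e_0]$ has an integrable Fourier transform, which is impossible for a function with a jump.

*Step 2: limiting profiles.* Let $\omega$ range over a compact subset of $\mathbb R\setminus\{0\}$, and let $M\ge2/|\omega|$ on that set. Since $|h_k(\lambda)|,|h_k'(\lambda)|\le e^{|\lambda|}$, we have

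$$\sigma_k^{-1}|\Delta_{\sigma_k\omega}r_k(\lambda)|\le\begin{cases}e^M,&0\le\sigma_k\lambda\le M,\\ \frac2M\big(|r_k(\lambda)|+e^{1/|\omega|}\big),&\sigma_k\lambda>M.\end{cases}$$

Therefore

$$\sigma_k^{-1}\|\Delta_{\sigma_k\omega}r_k(A)e_0\|\le e^M\|\Pi_{M/\sigma_k}e_0\|+\tfrac2M\big(\|e_k\|+e^{1/|\omega|}\|e_0\|\big).$$

Letting $k\to\infty$ and then $M\to\infty$ shows that the left side tends to zero uniformly in $\omega$. Define

$$E_k(s)=J^{-1}(\chi[e_k])(s/\sigma_k),\qquad F_k(s)=J^{-1}(\chi[e_0])(s/\sigma_k).$$

Lemma 2 at frequency $\sigma_k\omega$ gives, locally uniformly on $\mathbb R\setminus\{0\}$,

$$\hat E_k(\omega)=h_k(1/|\omega|)\hat F_k(\omega)+o(1).$$

Also, $F_k$ converges boundedly almost everywhere to a constant minus $H$.

From now on consider only those $k$ for which alternative 1 fails, so that $\|E_k\|_\infty\le B$. Let $\mathcal U$ be the set of all $u$ with $\|u-H\|_\infty\le B$ that satisfy (12) for some $h\in\mathcal H$. Compactness of $\mathcal H$ shows that $\mathcal U$ is weak-$*$ compact and contains every weak-$*$ cluster point of $H+E_k$.

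*Step 3: waves.* Let $O_c$ be the set of $u\in L^\infty(\mathbb R)$ such that each of $u$ and $-u$ has the following property. There are intervals $I_0<\dots<I_{2N}$ in $[-1/c,1/c]$ such that the mean over each odd-numbered interval exceeds the means over both neighbors by more than $c$. The sets $O_c$ are weak-$*$ open and increase as $c$ decreases.

Let $u\in\mathcal U$. There are arbitrarily many disjoint intervals on which $u$ is not almost everywhere monotone. Otherwise maximal intervals of monotonicity, taken from left to right, would exhaust the line in finitely many steps, contrary to Lemma 4. Each such interval contains a rising pair and a falling pair of Lebesgue points. Choosing rises and falls alternately produces alternating sequences of Lebesgue points of any length. Small intervals around these points show that $u\in O_c$ for some $c$.

By compactness, $\mathcal U\subset O_{2c}$ for one $c=c(N,B)$. Hence $H+E_k\in O_{2c}$ for all large $k$. Uniformly on bounded intervals, apart from $s=0$,

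$$[x_k](s/\sigma_k)=[x^\dagger](0-)+J\big(H(s)+E_k(s)\big)+o(1).$$

The left side is continuous, because $x_k-x_0\in A(L^\infty)$. It therefore attains its mean on each interval, and alternative 2 follows. ∎

*Remark.* Equation (12) also suggests why acceleration makes the waves conspicuous. For gradient descent the limit is $h=e^{-\lambda}$. For Nesterov's method it is $h=2J_1(\sqrt{8\lambda})/\sqrt{8\lambda}$, with $J_1$ the Bessel function [7, 12]. A formal asymptotic calculation, which is not used in any proof, gives an $n$-th wave of exponentially small height in the first case. In the second case the height is of order $n^{-2}$ and the distance from the edge is of order $n^3/k^2$. Such slowly decaying waves of growing wavelength agree with the description in [1].

### 5.2 CFPGM on the Disk

For a function $x$ on the disk, define $\tilde x(v)=x(v_1,v_2)$ on the unit sphere $S^3\subset\mathbb R^4$. The projection $v\mapsto(v_1,v_2)$ takes normalized surface measure $dv$ to normalized area.

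If $x\in\mathcal V_n$, then $\tilde x$ is a spherical harmonic of degree $n$. Indeed, averaging a polynomial of lower degree over rotations of $(v_3,v_4)$ gives, on $S^3$, a polynomial of lower degree in $(v_1,v_2)$. So $\tilde x$ is orthogonal to all such polynomials.

**Lemma 5.** *Let $Q$ be a nonconstant polynomial with $Q(0)=1$ that satisfies the inequalities (7), and let $p(\lambda)=1-\lambda^{-1}\int_0^\lambda Q$. In the disk model,*

$$\widetilde{p(A)x}(v)=\int_{S^3}K(\operatorname{dist}(v,v'))\,\tilde x(v')\,dv'$$

*for an integrable kernel $K$. For $v\ne v'$ the kernel is $C^2$, positive, and has positive Laplacian in $v$.*

*Proof.* Write $K(\alpha)=\kappa(\alpha)/\sin\alpha$. By (3) and the Funk–Hecke formula, $K$ represents $p(A)$ when

$$\frac2\pi\int_0^\pi\kappa(\alpha)\sin m\alpha\,d\alpha=m\,p(1/m),\qquad m=1,2,\dots\tag{14}$$

The Laplacian of the kernel is $K''+2\cot\alpha\,K'=(\kappa''+\kappa)/\sin\alpha$. Call $\kappa$ *admissible* if it is $C^3$ on $(0,2\pi)$, odd about $\pi$, and both $\kappa/\sin\alpha$ and $(\kappa''+\kappa)/\sin\alpha$ are positive on $(0,\pi]$. The values at $\pi$ are understood as limits. We need an admissible solution of (14).

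Taylor's formula at $1$ gives, on $[0,1]$,

$$Q(\lambda)=\sum_{j=0}^4\frac{(-1)^jQ^{(j)}(1)}{j!}(1-\lambda)^j-\frac1{24}\int_0^1Q^{(5)}(t)\,(t-\lambda)_+^4\,dt.$$

So $Q$ is a probability mixture of the functions $(1-\lambda)^j$, $0\le j\le3$, and $(1-a\lambda)_+^4$, $a\ge1$. The constant contributes $p=0$ and does not carry all the mass. We treat the other components in turn.

*The components $(1-a\lambda)_+^4$.* Here $p(1/m)=I(m/a)/(m/a)^4$, where

$$I(b)=b^4-\tfrac15b^5+\tfrac15(b-1)_+^5.$$

Define

$$W(t)=12\int_t^\infty(y-t)^2\,\frac{1-\cos y}{y^6}\,dy.$$

Then $W(t)\le C/t$ and $|W^{(j)}(t)|\le Ct^{-3-j}$ for $0\le j\le3$. Moreover $W'<0$, and $W'''(t)=-24(1-\cos t)/t^6$, so $W''$ is strictly decreasing. Fubini's theorem gives

$$\frac{2b^3}\pi\int_0^\infty W(t)\sin bt\,dt=\frac{48}\pi\int_0^\infty\Big(\cos by-1+\frac{b^2y^2}2\Big)\frac{1-\cos y}{y^6}\,dy.$$

The right side and its first three derivatives vanish at $b=0$. Its fourth derivative is

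$$\frac{48}\pi\int_0^\infty\cos by\,\frac{1-\cos y}{y^2}\,dy=24(1-b)_+.$$

Hence it equals $I(b)$. With $W_a(t)=a^2W(at)$ we obtain $\frac2\pi\int_0^\infty W_a(t)\sin mt\,dt=m\,p(1/m)$. Folding this integral onto $(0,\pi)$ shows that (14) holds for

$$\kappa(\alpha)=\sum_{n\ge0}\big(W_a(2\pi n+\alpha)-W_a(2\pi n+2\pi-\alpha)\big).$$

This function is odd about $\pi$. By the monotonicity of $W$ and $W''$, we have $\kappa>0$ and $\kappa''>0$ on $(0,\pi)$, and $\kappa'(\pi)<0$. So $\kappa$ is admissible. Together with its first three derivatives, it is bounded on compact subsets of $(0,2\pi)$ uniformly in $a\ge1$.

*The components $(1-\lambda)^j$, $j=1,2,3$.* They give

$$p=\tfrac12\lambda,\qquad p=\lambda-\tfrac13\lambda^2,\qquad p=\tfrac32\lambda-\lambda^2+\tfrac14\lambda^3.$$

The monomials $\lambda,\lambda^2,\lambda^3$ correspond under (14) to

$$\kappa_1=\tfrac12\cot\tfrac\alpha2,\qquad\kappa_2=\tfrac12(\pi-\alpha),\qquad\kappa_3=-\int_0^\alpha\log\big(2\sin\tfrac t2\big)\,dt.$$

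On $(0,\pi)$ we have $\kappa_1''\ge\kappa_1/2$, $\kappa_2''=0$, $\kappa_2\le2\kappa_1$ and $\kappa_3''=-\kappa_1$. Also $\kappa_3>0$ there, since it is strictly concave and vanishes at both ends, and $\kappa_3'(\pi)=-\log2$. For the three polynomials, $\kappa''+\kappa$ is therefore at least

$$\tfrac34\kappa_1,\qquad\big(\tfrac32-\tfrac23\big)\kappa_1,\qquad\big(\tfrac94-2-\tfrac14\big)\kappa_1+\tfrac14\kappa_3=\tfrac14\kappa_3,$$

respectively. So the Laplacian is positive on $(0,\pi]$. Since $(K'\sin^2\alpha)'=(\kappa''+\kappa)\sin\alpha$ and $K'\sin^2\alpha$ vanishes at $\pi$, the function $K$ is decreasing. Its minimum $K(\pi)=-\kappa'(\pi)$ equals $\frac18$, $\frac1{12}$ and $\frac14\log2-\frac18$, respectively. All three are positive.

The mixture of these admissible functions is admissible, by the uniform bounds above. It satisfies (14) by Fubini's theorem, because $|\sin m\alpha|\le m\sin\alpha$ and every component has $p(1)\le1$. ∎

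**Theorem 3.** *In the disk model, let $x^\dagger$ have essential infimum $x_-$ and essential supremum $x_+>x_-$. Run Algorithm 1 with $L\ge1$ from a constant $x_0\in[x_-,x_+]$. For every $k\ge1$, the image $\bar x_k$ is continuous on the closed disk and has the following properties.*

1. *$x_-<\bar x_k<x_+$ everywhere.*
2. *Let $U$ be relatively open in the closed disk. If $x^\dagger=x_-$ almost everywhere on $U$, then $\bar x_k$ has no local maximum in $U$. If $x^\dagger=x_+$ almost everywhere on $U$, it has no local minimum in $U$.*
3. *If $x^\dagger$ is radial, so is $\bar x_k$, and its total variation as a function of the radius is at most that of $x^\dagger$. If $x^\dagger$ is monotone in the radius, so is $\bar x_k$.*

*Proof.* By Lemma 1, Lemma 5 applies to $Q(\lambda)=Q_k(\lambda/L)$, for which $p(\lambda)=1-\bar r_k(\lambda/L)$. The kernel has mass $p(1)\in(0,1)$, and

$$\bar x_k-x_-=p(A)(x^\dagger-x_-)+(1-p(1))(x_0-x_-).$$

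Convolution of an integrable kernel with a bounded function is continuous. Positivity of the kernel gives $\bar x_k>x_-$.

If $x^\dagger=x_-$ on $U$, we may differentiate under the integral on the preimage of $U$ in $S^3$. There the lift of $\bar x_k$ has positive Laplacian, so it has no local maximum. A local maximum of $\bar x_k$ in $U$ would lift to one. Changing signs completes the proof of 1 and 2.

For 3, note that $A$ commutes with rotations. Let $g$ be the radial profile of $p(A)1_{\{|\xi|<\rho\}}$, where $0<\rho<1$. By 1 and 2, it takes values in $(0,1)$, has no local maximum in $(\rho,1]$, and has no local minimum in $[0,\rho)$.

Suppose $\rho\le\rho_1<\rho_2\le1$ and $g(\rho_2)\ge g(\rho_1)$. Then the maximum of $g$ over $[\rho_1,1]$ is attained in $(\rho_1,1]$, which is impossible. The same argument with minima applies on $[0,\rho]$. So $g$ is decreasing and has variation less than one.

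A radial object of bounded variation is a constant plus $\int1_{\{|\xi|<\rho\}}\,d\nu(\rho)$, where $|\nu|((0,1))$ is its essential variation. The measure $\nu$ has one sign when the object is monotone. Statement 3 follows by linearity. ∎

In particular, a nonnegative object has nonnegative reconstructions without any projection step. For an object made of two materials, no iterate has a bright spot within the darker material or a dark spot within the brighter one.

### 5.3 CFPGM in Other Geometries

**Theorem 4.** *Consider any problem (2) whose object has an edge. Assume that $x^\dagger-x_0$, extended by zero, lies in the Sobolev space $H^\varepsilon(\mathbb R^2)$ for some $0<\varepsilon<\frac12$. Then there are probability densities $\Lambda_k$ on $\mathbb R$, converging weakly to the point mass at $0$, such that*

$$\big\|\chi[\bar x_k-x_0]-\Lambda_k*\big(\chi[x^\dagger-x_0]\big)\big\|_\infty\le Ck^{-2\varepsilon}\log(k+1).$$

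*Consequently, for every $c>0$ there is a fixed neighborhood of $s=0$ in which neither $[\bar x_k]$ nor $-[\bar x_k]$ has a wave of height $c$ once $k$ is large.*

The Sobolev assumption holds for piecewise smooth objects on a square or any other Lipschitz domain.

*Proof.* Dividing $w$ by $L$ only rescales $s$, so we may assume $L=1$. Extend $Q_k$ by zero beyond $1$, and put $r(\lambda)=\lambda^{-1}\int_0^\lambda Q_k$ for $\lambda>0$. Thus $r=\bar r_k$ on $(0,1]$.

The function $\lambda r(\lambda)$ is concave, so $1-r(1/\omega)$ is convex for $\omega>0$. It tends to $1$ at $0$ and to $0$ at infinity. By Pólya's criterion [18], an even function with these properties is the Fourier transform of a probability density. Define $\Lambda_k$ by $\hat\Lambda_k(\omega)=1-r(1/|\omega|)$. By (9), $\hat\Lambda_k\to1$ pointwise.

Let $\bar e_k=\bar r_k(A)e_0$ and $|\omega|\ge1$. Since $\bar r_k$ is nonincreasing and $\lambda\bar r_k$ is nondecreasing,

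$$|\Delta_\omega\bar r_k(\lambda)|\le|\omega|\,\bar r_k(\lambda)\qquad(0\le\lambda\le1).$$

Markov's inequality for polynomials and (9) also give $|\Delta_\omega\bar r_k(\lambda)|\le2k^2\le Ck^4\bar r_k(\lambda)$. By Lemma 2,

$$|\mathcal F\bar e_k(\omega)-r(1/|\omega|)\mathcal Fe_0(\omega)|\le C\|\bar e_k\|\,\omega^{-2}\min\{|\omega|,k^4\}.$$

For $|\omega|<1$ the left side is at most $C(\|\bar e_k\|+\bar r_k(1)\|e_0\|)\le2C\|\bar e_k\|$. Fourier inversion now bounds the norm in the theorem by $C\|\bar e_k\|\log(k+1)$.

It remains to estimate $\|\bar e_k\|$. The slice theorem and $\inf w>0$ give $\langle Ay,y\rangle\ge c_0\int|\hat y|^2|\zeta|^{-1}d\zeta$ for some $c_0>0$. By (9), $\bar r_k(\lambda)^2\le91/(1+k^2\lambda)$. Hence

$$\|\bar e_k\|^2\le91\sup_{y\in L^2(\Omega)}\big\{2\langle e_0,y\rangle-\|y\|^2-k^2\langle Ay,y\rangle\big\}\le C\int\frac{|\hat e_0(\zeta)|^2}{1+k^2/|\zeta|}\,d\zeta\le Ck^{-4\varepsilon}.$$

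For the last assertion, write $\chi[x^\dagger-x_0]=JH+g$ with $g$ bounded and uniformly continuous. Where $\chi=1$ we have, uniformly,

$$[\bar x_k]=x_0+J\,\Lambda_k*H+g+o(1).$$

The function $\Lambda_k*H$ is monotone. It suffices to take a neighborhood on which $\chi=1$ and $g$ oscillates by less than $c/2$. ∎

### 5.4 General Operators

Let $\mathcal G$ be the class of matrices $A=(I+T)^{-1}$, where $T$ is the Laplacian of a finite weighted graph. Tikhonov regularization obeys a maximum principle on this whole class, since $A(A+\eta I)^{-1}=((1+\eta)I+\eta T)^{-1}$ for $\eta>0$. The next result, in the spirit of [22], shows that no accelerated method with fixed coefficients does so.

**Proposition 1.** *Let $r$ be a polynomial of degree at most $k$ with $r(0)=1$. If $I-r(A)$ is nonexpansive in the maximum norm for every $A\in\mathcal G$, then $r(1/(4k+1))\ge\frac12$. Hence, on some quadratic with Hessian in $\mathcal G$, the corresponding method has an optimality gap of at least $\|e_0\|^2/(32k+8)$, with $e_0\ne0$.*

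*Proof.* Write $1-r(1/(1+y))=\int_0^\infty e^{-ty}g(t)\,dt$, where $g$ is $e^{-t}$ times a polynomial of degree less than $k$. Then $I-r(A)=\int_0^\infty e^{-tT}g(t)\,dt$.

Let $-T$ generate independent sign flips at rate $\frac12$ on $\{-1,1\}^n$. Starting from $(1,\dots,1)$, the mean of the coordinates at time $t$ tends in probability to $e^{-t}$ as $n\to\infty$. Testing on functions of this mean gives $|\int\varphi(e^{-t})g(t)\,dt|\le1$ for every continuous $\varphi$ with $|\varphi|\le1$. So $\|g\|_1\le1$.

The function $g$ lies in the span of the first $k$ orthonormal Laguerre functions with exponential factor $e^{-t}$. Each is bounded by $\sqrt2$, so $\|g\|_\infty\le2k$. Thus $|1-r(1/(1+y))|\le2k/y$. Take $y=4k$, and let $e_0$ be an eigenvector with eigenvalue $1/(4k+1)$ of a matrix in $\mathcal G$. ∎

## 6 Conclusions and Future Work

In continuous least squares tomography, the real zeros of the residual polynomials force waves along edges. Adjusting step sizes, momenta or restarts within (4) and (5) cannot remove them. CFPGM leaves that class by averaging. It retains the $O(1/k^2)$ rate for all composite convex problems, and on the disk it has the properties of Theorem 3 from the first iteration.

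The constants have not been optimized. By (8), $-\bar r_k'(0)=k(k+23)/132$, against about $k^2/8$ for FISTA and $k$ for gradient descent. By this measure of resolution, CFPGM asymptotically needs about four times as many iterations as FISTA, and it overtakes gradient descent only after 109 iterations. Nine averages are what our proof of Theorem 3 requires, and fewer may suffice. It also remains open whether an exact maximum principle holds on other domains, and what can be proved after discretization or with active constraints and total variation penalties.

## References

1. E. S. Helou, M. V. W. Zibetti, G. T. Herman. Fast proximal gradient methods for nonsmooth convex optimization for tomographic image reconstruction. arXiv:2008.09720, 2020.
2. M. V. W. Zibetti, C. Lin, G. T. Herman. Total variation superiorized conjugate gradient method for image reconstruction. arXiv:1709.04912, 2017.
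3. F. Monard. Functional relations, sharp mapping properties and regularization of the X-ray transform on disks of constant curvature. arXiv:1910.13691, 2019.
4. Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.* 27, 1983.
5. A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2, 2009.
6. A. Chambolle, C. Dossal. On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm". *J. Optim. Theory Appl.* 166, 2015.
7. W. Su, S. Boyd, E. J. Candès. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. *J. Mach. Learn. Res.* 17, 2016.
8. U. Jang, S. Das Gupta, E. K. Ryu. Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704, 2023.
9. M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, A. B. Taylor. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929, 2026.
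10. B. O'Donoghue, E. J. Candès. Adaptive restart for accelerated gradient schemes. *Found. Comput. Math.* 15, 2015.
11. H. W. Engl, M. Hanke, A. Neubauer. *Regularization of Inverse Problems*. Kluwer, 1996.
12. S. Kindermann. Optimal-order convergence of Nesterov acceleration for linear ill-posed problems. arXiv:2101.08168, 2021.
13. D. L. Snyder, M. I. Miller, L. J. Thomas, D. G. Politte. Noise and edge artifacts in maximum-likelihood reconstructions for emission tomography. *IEEE Trans. Med. Imaging* 6, 1987.
14. U. Maier. Tomographic reconstruction using Cesàro-means and Newman–Shapiro operators. In *Algorithms for Approximation IV*, Proceedings of the 2001 International Symposium.
15. G. Neu, L. Rosasco. Iterate averaging as regularization for stochastic gradient descent. *COLT*, 2018.
16. J. Wu, V. Braverman, L. F. Yang. Obtaining adjustable regularization for free via iterate averaging. *ICML*, 2020.
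17. R. Askey, H. Pollard. Some absolutely monotonic and completely monotonic functions. *SIAM J. Math. Anal.* 5, 1974.
18. G. Pólya. Remarks on characteristic functions. *Proc. Berkeley Symp. Math. Statist. Probab.*, 1949.
19. R. K. Beatson, W. zu Castell, Y. Xu. A Pólya criterion for (strict) positive definiteness on the sphere. arXiv:1110.2437, 2011.
20. Y. Xu. Orthogonal polynomials and cubature formulae on spheres and on balls. *SIAM J. Math. Anal.* 29, 1998.
21. M. A. Shubin. *Pseudodifferential Operators and Spectral Theory*, 2nd ed. Springer, 2001.
22. C. A. Micchelli, R. A. Willoughby. On functions which preserve the class of Stieltjes matrices. *Linear Algebra Appl.* 23, 1979.
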